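\documentclass[pra,twocolumn,aps,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\proj}[1]{\ketbra{#1}{#1}}

\begin{document}

\title{Uniqueness of the quantum relative entropy and free energy from passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wilming, Gallego and Eisert showed that a real function of two finite-dimensional
quantum states, the second of full rank, is a multiple of the relative entropy if it is
continuous in the first state, monotone under channels, additive and super-additive.
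We give a short, self-contained proof that needs no hypothesis testing, typical
subspaces or law of large numbers. A random swap shows that the function is convex in
its first argument, so that it has tangents. Exchanging two levels between two systems
then determines enough of these tangents to integrate the function. The same argument
singles out the free energy difference among continuous, additive measures of
athermality that are monotone under correlated-catalytic or marginal-catalytic
transitions, even if only thermal operations are free.
\end{abstract}

\maketitle

\section{Introduction}

The relative entropy of a quantum state $\rho$ with respect to a full-rank state
$\sigma$ on a finite-dimensional Hilbert space is
\begin{equation}
S(\rho\|\sigma)=\tr(\rho\log\rho-\rho\log\sigma).
\end{equation}
It is an error exponent in hypothesis testing \cite{HiaiPetz}, and for a Gibbs state
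$\sigma$ it measures the free energy of $\rho$ in excess of equilibrium. Wilming,
Gallego and Eisert \cite{WGE} proved that, up to scale, it is the only real-valued
function $f$ of such pairs with the following properties.
\begin{enumerate}
\item\label{p:cont} \emph{Continuity}: $f(\,\cdot\,,\sigma)$ is continuous for each
$\sigma$.
\item\label{p:dpi} \emph{Data processing}: If $T$ is a quantum channel and $T(\sigma)$
has full rank, then
\[ f(T(\rho),T(\sigma))\le f(\rho,\sigma). \]
\item\label{p:add} \emph{Additivity}:
\[ f(\rho_1\otimes\rho_2,\sigma_1\otimes\sigma_2)
   =f(\rho_1,\sigma_1)+f(\rho_2,\sigma_2). \]
\item\label{p:sup} \emph{Super-additivity}: If $\rho_{12}$ has marginals $\rho_1$ and
$\rho_2$, then
\[ f(\rho_{12},\sigma_1\otimes\sigma_2)\ge f(\rho_1,\sigma_1)+f(\rho_2,\sigma_2). \]
\end{enumerate}

The proofs known to us pass through asymptotic information theory. The one in
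Ref.~\cite{WGE} is a brief reduction to a theorem of Matsumoto \cite{Matsumoto}. That
theorem rests on the approximate conversion of many copies of one pair of states into
many copies of another, which combines the direct part of the quantum Stein lemma
\cite{HiaiPetz} with an asymptotic ``reverse test''. Longo \cite{Longo} has recently
obtained a version for arbitrary von Neumann algebras. He calibrates $f$ on binary
distributions and then bounds it from both sides, using the asymptotics of hypothesis
testing and of the smooth max-relative entropy. In finite dimensions, estimates of this
kind can be derived from typical projectors and the law of large numbers \cite{BS}.
Related characterizations under different axioms are due to Gour \cite{Gour} and Roy
\cite{Roy}.

In this note we show that the asymptotic theory can be left out altogether. The
observation behind this is that Properties~\ref{p:add} and \ref{p:sup} describe an
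inequality which is tight on product states. Therefore the \emph{tangents} of $f$ are
additive, and not only its values. Data processing imposes a linear inequality on each
tangent, and two simple choices of channel turn this inequality into the equations that
determine $f$. Beyond linear algebra and calculus, we use only two textbook facts: a
continuous midpoint-convex function is convex, and a convex function has a supporting
affine function at each relative interior point of its domain
\cite[Theorem~23.4]{Rockafellar}.

Several ingredients have well-known thermodynamic ancestors. The proof of convexity is
a version of the usual stability argument \cite{Callen}. The treatment of commuting
states follows the proof that completely passive states are thermal \cite{PW,Lenard},
in particular its formulation by virtual temperatures \cite{SSB}. For non-commuting
states we use a second system as a phase reference, as in work on catalytic coherence
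\cite{Aberg,DHF,TS}. Weakly non-commuting auxiliary pairs also appear in
Ref.~\cite{Gour}, and supporting functionals on large tensor powers in
Ref.~\cite{Roy}. Our contribution is to apply the passivity argument to the tangents of
the unknown function.

\section{Derivation of the relative entropy from the axioms}

The statement to be proved is the following.

\begin{theorem}[Uniqueness theorem \cite{WGE}]\label{thm:main}
Let $f$ be a real-valued function defined on all pairs $(\rho,\sigma)$ of states on a
common finite-dimensional Hilbert space, with $\sigma$ of full rank. If $f$ has
Properties~\ref{p:cont}--\ref{p:sup}, there is a constant $C\ge0$ such that
\begin{equation}
f(\rho,\sigma)=C\,S(\rho\|\sigma)
\end{equation}
for all such pairs. In particular, $C>0$ unless $f\equiv0$.
\end{theorem}

The zero function has all four properties and is tacitly excluded in Ref.~\cite{WGE}.
For the rest of this section we fix an $f$ as in the theorem.

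\begin{definition}[Tangent]
Let $\rho$ and $\sigma$ have full rank. A Hermitian operator $K$ is a \emph{tangent} at
$(\rho,\sigma)$ if
\begin{equation}\label{eq:tangent}
\tr(K\tau)\le f(\tau,\sigma)
\end{equation}
for all states $\tau$, with equality for $\tau=\rho$.
\end{definition}

We do not assume that $f$ is differentiable, so tangents need not be unique a priori.

\begin{lemma}[Properties of tangents]\label{lem:tangent}
Let $(\rho,\sigma)$ and $(\rho',\sigma')$ be pairs of full-rank states.
\begin{itemize}
\item[(i)] There is a tangent at $(\rho,\sigma)$. Every such tangent obeys
$\|K\|\le 2m/\lambda$, where $m=\max_\tau|f(\tau,\sigma)|$ and $\lambda$ is the
smallest eigenvalue of $\rho$.
\item[(ii)] If $K$ and $K'$ are tangents at $(\rho,\sigma)$ and $(\rho',\sigma')$, then
$K\otimes\id+\id\otimes K'$ is a tangent at $(\rho\otimes\rho',\sigma\otimes\sigma')$.
\item[(iii)] If $K$ is a tangent at $(\rho,\sigma)$ and $T$ is a channel with
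$T(\sigma)=\sigma$, then
\begin{equation}\label{eq:passive}
\tr(K\,T(\rho))\le\tr(K\rho).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Swapping two systems with probability $1/2$ fixes $\sigma\otimes\sigma$ and takes
$\rho_1\otimes\rho_2$ to a state both of whose marginals are $(\rho_1+\rho_2)/2$.
Properties~\ref{p:add}, \ref{p:dpi} and \ref{p:sup}, in this order, give
\begin{equation}
f(\rho_1,\sigma)+f(\rho_2,\sigma)\ge 2f\Big(\frac{\rho_1+\rho_2}{2},\sigma\Big).
\end{equation}
Being continuous, $f(\,\cdot\,,\sigma)$ is thus convex. It has a supporting affine
function at the relative interior point $\rho$, and every real affine function on
states has the form $\tau\mapsto\tr(K\tau)$. For the bound, \eqref{eq:tangent} shows
that $m\id-K\ge0$ and $\tr(\rho(m\id-K))\le2m$. Hence
$0\le m\id-K\le(2m/\lambda)\id$.

(ii) For a bipartite state $\eta$ with marginals $\tau$ and $\tau'$,
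\[
\tr(K\tau)+\tr(K'\tau')\le f(\tau,\sigma)+f(\tau',\sigma')
\le f(\eta,\sigma\otimes\sigma').
\]
Both steps are equalities for $\eta=\rho\otimes\rho'$.

(iii) We have
\[
\tr(K\,T(\rho))\le f(T(\rho),\sigma)\le f(\rho,\sigma)=\tr(K\rho).\qedhere
\]
\end{proof}

If $-K$ is read as a Hamiltonian, then \eqref{eq:passive} says that $\rho$ is passive:
no channel that fixes $\sigma$ lowers its energy. We exploit this twice, each time
using that $\ket{j,k}$ and $\ket{k,j}$ have the same eigenvalue under
$\sigma\otimes\sigma$ when $\ket j$ and $\ket k$ are eigenvectors of $\sigma$. Matrix
elements are written $X_{jk}=\langle j|X|k\rangle$.

\begin{lemma}[Populations]\label{lem:pop}
There is a constant $C\ge0$, depending only on $f$, with the following property. If the
full-rank states $\rho=\sum_jp_j\proj j$ and $\sigma=\sum_jq_j\proj j$ are diagonal in
the same orthonormal basis, then every tangent $K$ at $(\rho,\sigma)$ satisfies
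\begin{equation}
K_{jj}-K_{kk}=C\log\frac{p_jq_k}{p_kq_j}\qquad\text{for all }j,k.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma\subseteq\RR^2$ be the set of all points
\[
(x,y)=\Big(\log\frac{p_jq_k}{p_kq_j},\;K_{jj}-K_{kk}\Big)
\]
obtained from all choices of Hilbert space, basis, $p$, $q$, $K$, $j$ and $k$.
Exchanging $j$ and $k$ negates a point. By Lemma~\ref{lem:tangent}(ii), passing to a
tensor product, with indices $(j,j')$ and $(k,k')$, adds two points. So $\Gamma$ is an
additive group.

We claim that $xy\ge0$ on $\Gamma$. Let $V$ be the unitary that exchanges $\ket{j,k}$
with $\ket{k,j}$ and fixes the other product basis vectors. The channel
\begin{equation}\label{eq:T}
T(\tau)=\tr_2\big(V(\tau\otimes\sigma)V^\dagger\big)
\end{equation}
fixes $\sigma$, and
\[
T(\rho)=\rho-(p_jq_k-p_kq_j)\big(\proj j-\proj k\big).
\]
Thus \eqref{eq:passive} reads $(p_jq_k-p_kq_j)\,y\ge0$, which is the claim.

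If $\Gamma$ contained two linearly independent vectors, their integer combinations
would come within a fixed distance of every point of the plane. For the points $(R,-R)$
with $R$ large, this contradicts $xy\ge0$. Hence $\Gamma$ lies on a line through the
origin. Since $\Gamma$ has a point with $x\neq0$, this line is $y=Cx$ with $C\ge0$.
\end{proof}

\begin{lemma}[Coherences]\label{lem:coh}
Let $\rho$ and $\sigma$ be any full-rank states and $C$ the constant of
Lemma~\ref{lem:pop}. Every tangent $K$ at $(\rho,\sigma)$ satisfies
\begin{equation}\label{eq:coh}
[K+C\log\sigma,\rho]=0.
\end{equation}
\end{lemma}

\begin{proof}
If $B$ is Hermitian and commutes with $\sigma$, then by \eqref{eq:passive} the function
$t\mapsto\tr(Ke^{-\ii tB}\rho\,e^{\ii tB})$ is maximal at $t=0$. Differentiating gives
\begin{equation}\label{eq:stat}
\tr(B[K,\rho])=0.
\end{equation}
By linearity, this holds for every $B$ that commutes with $\sigma$, Hermitian or not.
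Write $\sigma=\sum_{j=1}^dq_j\proj j$. The choice $B=\proj j$ gives the diagonal
entries of \eqref{eq:coh}.

Now fix $j\neq k$. For $0<\epsilon\le1/(2d)$, let $K'$ be a tangent at
$(\rho',\sigma)$, where
\[
\rho'=\id/d+\epsilon\big(\ketbra jk+\ketbra kj\big).
\]
Apply \eqref{eq:stat} to the tangent $K\otimes\id+\id\otimes K'$ at
$(\rho\otimes\rho',\sigma\otimes\sigma)$, with $B=\ketbra kj\otimes\ketbra jk$. This
operator commutes with $\sigma\otimes\sigma$, so
\[
[K,\rho]_{jk}\,\rho'_{kj}+\rho_{jk}\,[K',\rho']_{kj}=0.
\]
Here $\rho'_{kj}=\epsilon$ and $[K',\rho']_{kj}=\epsilon(K'_{kk}-K'_{jj})$. Therefore
\begin{equation}\label{eq:probe}
[K,\rho]_{jk}=(K'_{jj}-K'_{kk})\,\rho_{jk}.
\end{equation}
As $\epsilon\to0$, the operators $K'$ stay bounded by Lemma~\ref{lem:tangent}(i), so
they converge along a subsequence. By continuity of $f$, the limit is a tangent at
$(\id/d,\sigma)$, and Lemma~\ref{lem:pop} applies to it. We conclude that
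\[
[K,\rho]_{jk}=C\log(q_k/q_j)\,\rho_{jk}=-C\,[\log\sigma,\rho]_{jk}.\qedhere
\]
\end{proof}

It remains to integrate.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\sigma$ and put $h(\rho)=f(\rho,\sigma)-CS(\rho\|\sigma)$. Appending and
discarding a copy of $\sigma$ are channels, so
$f(\sigma,\sigma)=f(\sigma\otimes\sigma,\sigma\otimes\sigma)=2f(\sigma,\sigma)$. Hence
$h(\sigma)=0$.

Write a given full-rank state as $\rho=e^{-\ii A}\delta\,e^{\ii A}$, with $A$ Hermitian
and $\delta$ diagonal in an eigenbasis of $\sigma$. Go from $\sigma$ to $\delta$, and
then to $\rho$, along the paths
\[
\rho_t=(1-t)\sigma+t\delta\quad\text{and}\quad
\rho_t=e^{-\ii tA}\delta\,e^{\ii tA},
\]
with $0\le t\le1$. On either path, any tangent $K_t$ at $(\rho_t,\sigma)$ satisfies
\begin{equation}\label{eq:slope}
\tr(K_t\dot\rho_t)=C\,\frac{d}{dt}S(\rho_t\|\sigma).
\end{equation}
Indeed, on the first path $\dot\rho_t$ is diagonal and traceless, so by
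Lemma~\ref{lem:pop} both sides equal $C\tr(\dot\rho_t(\log\rho_t-\log\sigma))$. On the
second, $\dot\rho_t=-\ii[A,\rho_t]$ and the spectrum is constant, so by
Lemma~\ref{lem:coh} both sides equal $-C\tr(\dot\rho_t\log\sigma)$.

For two points on the same path, \eqref{eq:tangent} gives
\begin{align*}
h(\rho_s)-h(\rho_t)\ge{}&\tr\big(K_t(\rho_s-\rho_t)\big)\\
&-C\big(S(\rho_s\|\sigma)-S(\rho_t\|\sigma)\big).
\end{align*}
Expand the right-hand side in $s$ around $t$. The linear term vanishes by
\eqref{eq:slope}. Both $\rho_s$ and $S(\rho_s\|\sigma)$ are smooth on $[0,1]$, and the
$K_t$ are uniformly bounded by Lemma~\ref{lem:tangent}(i). So the right-hand side is at
least $-L(s-t)^2$, with $L$ independent of $s$ and $t$. Exchanging $s$ and $t$ yields
\[
|h(\rho_s)-h(\rho_t)|\le L(s-t)^2 .
\]
Thus $h$ has zero derivative along both paths, and $h(\rho)=h(\delta)=h(\sigma)=0$.
Full-rank states are dense, so continuity gives $h(\rho)=0$ for all states $\rho$.
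\end{proof}

\section{Uniqueness of the free energy}

We now recover the thermodynamic conclusion of Ref.~\cite{WGE}. Fix an inverse
temperature $\beta>0$. An \emph{object} $(\rho,H)$ consists of a state and a
Hamiltonian on a finite-dimensional Hilbert space. Its Gibbs state is
$\omega_H=e^{-\beta H}/\tr e^{-\beta H}$, and its free energy difference is
\begin{equation}
\Delta F_\beta(\rho,H)=\beta^{-1}S(\rho\|\omega_H).
\end{equation}
Objects are composed by tensoring the states and adding the Hamiltonians, and we
abbreviate $H\otimes\id+\id\otimes R$ by $H+R$.

\subsection{Free operations and catalysts}

A \emph{Gibbs-preserving map} sends $(\rho,H)$ to $(T(\rho),H')$, where $T$ is a
channel with $T(\omega_H)=\omega_{H'}$. \emph{Thermal operations} \cite{Janzing} are
the special case in which one appends a system in its Gibbs state, applies a unitary
commuting with the total Hamiltonian, and discards a non-interacting subsystem. Either
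class may be declared free. Ref.~\cite{WGE} takes the first, and considers two ways of
using a catalyst.

\begin{definition}[Catalytic transitions \cite{WGE,LMP}]
Suppose that a free operation maps $(\rho\otimes\gamma,H+R)$ to $(\eta,H'+R)$. The
transition $(\rho,H)\to(\rho',H')$ is \emph{correlated-catalytic} if $\eta$ has
marginals $\rho'$ and $\gamma$. It is \emph{marginal-catalytic} if $(\gamma,R)$ is a
product of objects $(\gamma_l,R_l)$ and $\eta=\rho'\otimes\tilde\gamma$, where
$\tilde\gamma$ has the marginals $\gamma_l$.
\end{definition}

\subsection{Free energy as the only continuous additive monotone}

\begin{corollary}[Uniqueness of monotones]\label{cor:free}
Let the free operations be the Gibbs-preserving maps, or only the thermal operations.
Let $M$ be a real-valued function on all objects that is continuous in the state and
additive under composition. If $M$ does not increase under correlated-catalytic
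transitions, or does not increase under marginal-catalytic transitions, then
$M=c\,\Delta F_\beta$ for a constant $c\ge0$.
\end{corollary}

\begin{proof}
It suffices to treat thermal operations, for which the hypothesis is weaker. The
passage from $M$ to a function $f$ follows Ref.~\cite{WGE}. A trivial catalyst shows
that $M$ is monotone under thermal operations. Appending and discarding a Gibbs state,
together with additivity, gives $M(\omega_H,H)=0$. For real $a$, the composite of
$(\rho,H+a\id)$ and $(\omega_H,H)$ equals that of $(\rho,H)$ and $(\omega_H,H+a\id)$.
Hence $M(\rho,H+a\id)=M(\rho,H)$. Every full-rank state is the Gibbs state of a
Hamiltonian that is unique up to such a shift. So
\[
f(\rho,\omega_H):=M(\rho,H)
\]
is well defined, and it has Properties~\ref{p:cont} and \ref{p:add}.

Property~\ref{p:sup} follows because the transition
\[
(\rho_{12},H_1+H_2)\to(\rho_1\otimes\rho_2,H_1+H_2)
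\]
is catalytic in both senses. In the correlated case, swap the second subsystem with the
catalyst $(\rho_2,H_2)$. In the marginal case, swap the whole system with the catalyst
$(\rho_1\otimes\rho_2,H_1+H_2)$. Both swaps commute with the total Hamiltonian.

The proof of Theorem~\ref{thm:main} used Property~\ref{p:dpi} only for the random swap,
the channel \eqref{eq:T}, unitaries commuting with the second argument, and appending
or discarding a copy of $\sigma$. All of these are thermal operations. For the random
swap, use a qubit with zero Hamiltonian as the control. That proof therefore applies
and gives $M=\beta C\,\Delta F_\beta$.
\end{proof}

For Gibbs-preserving maps this is the result of Ref.~\cite{WGE}. The version for
thermal operations is in line with work of Shiraishi and Takagi \cite{ST}, who show that
the free energy governs correlated-catalytic conversions of coherent states under
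thermal operations. No such conversion theorem is needed here.

\section{Discussion and outlook}

The proof separates the two reasons why the axioms single out the relative entropy. The
logarithm, and the fact that one constant serves in all dimensions, come from
Lemma~\ref{lem:pop}: a subgroup of the plane that avoids an open quadrant lies on a
line. This is the only step that involves arbitrarily many tensor factors, and they
enter only through the exact additivity of tangents. The choice among the quantum
extensions of the classical formula comes from the two-system identity
\eqref{eq:probe}, which expresses the response of $f$ to a rotation through its
response to a change of populations. This identity does the work that the asymptotic
test and reverse test do in Ref.~\cite{Matsumoto}.

Theorem~\ref{thm:main} is a uniqueness statement, and we have neither used nor reproved
that $S$ itself obeys data processing. Our argument also does not replace Matsumoto's
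conversion theorem, or his characterization, which does not assume super-additivity.
Finally, finite dimension is used for the existence and compactness of tangents. It
would be interesting to know whether passivity can also simplify the characterization
for von Neumann algebras in Ref.~\cite{Longo}.

\end{document}
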